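# The Optimal Number of Rounds for Q-learning with Predetermined Momentum

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines how far the accelerated Q-learning (AQL) scheme of Weng, Zhao, Xiong and Zhang can be sped up by gains chosen in advance, without knowledge of the transition probabilities or rewards. We count rounds, each using the exact Bellman operator or a batch of samples. We measure the worst-case expected error over a class of problems with fixed finite state and action sets. With the exact operator, the best linear rate for control equals the best rate of polynomial iteration for evaluating the policies of the class. When transitions are restricted to self-loops and a graph whose longest cycle has length $\ell\ge2$, a small error $\epsilon$ takes $\Theta(H^{\ell/(\ell+2)}\log(H/\epsilon))$ rounds, where $H=1/(1-\gamma)$. The lower bound allows any memory and any batch size. AQL attains it from a random initial point, with batches polynomial in $H/\epsilon$ and a constant that may be exponential in the number of states. In contrast, on two-dimensional linear quadratic regulators, no predetermined AQL schedule uniformly improves the error of value iteration by a factor of more than six.

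## I. INTRODUCTION

Q-learning computes the optimal action values of a Markov decision process (MDP) by repeatedly applying a sampled Bellman operator. Even with unlimited samples, the plain iteration needs about $H=1/(1-\gamma)$ rounds to halve its error. In convex optimization, momentum replaces a condition number by its square root, and one may hope for a similar gain here.

Weng et al. [1], [2] proposed AQL, which combines a Nesterov term and a heavy-ball term and generalizes Speedy Q-learning [3]. For one schedule of its three gains, and assuming bounded iterates, they proved an error bound with two parts. One is a sampling term of order $1/\sqrt T$. The other is an optimization term of order $H^2/T$, which does not come from sampling. Variance reduction addresses the first part [4], [5]. We ask what the best schedule can do about the second.

Most acceleration results concern the evaluation of one policy. Goyal and Grand-Clément [6] obtain $\sqrt H$ scaling for reversible chains. Akian et al. [7] treat regions of complex eigenvalues. They reach control through an explicit outer loop of policy iteration, and remark that their spectral conditions have no known analogue for the nonlinear control problem. For control, anchoring improves the Bellman residual [8], and constant heavy-ball momentum helps under a joint spectral radius condition [9]. The lower bounds in [6], [8] cover adaptive methods, but only until the number of rounds reaches the number of states. They leave open what happens on a fixed state space as $\gamma\to1$.

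We give three results for schedules fixed in advance.

1. For any class of finite MDPs with fixed state and action sets that is closed under fixing a policy, the optimal linear rate with the exact operator is determined by the eigenvalues of the policies (Theorem 1). The maximization over actions costs nothing in this rate.
2. On a fixed transition graph with self-loops, the optimal horizon exponent is $\ell/(\ell+2)$, where $\ell\ge 2$ is the length of the longest cycle. The bounds match up to a factor depending on the numbers of states and actions, and they allow batch sampling (Theorems 2 and 3).
3. There is no such gain for the exact iteration on two-dimensional linear quadratic regulators (Proposition 1).

The upper bounds use a particular feature of [1]: its Nesterov and heavy-ball gains are large and nearly opposite. In that regime the difference of two iterates can carry out a policy evaluation while the iterates themselves barely move.

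Several ingredients are classical. The convergence factor of a spectral set is reviewed in [10]. Eigenvalues of stochastic matrices were located in [11]–[13], and I recall the number $1+2/N$ as a stability threshold for fractional-order consensus [14]. Policy iteration is Newton's method [15], and finite differences replace Jacobians in Newton–Krylov methods [16]. Chebyshev steps and their stable orderings appear in [17]–[19]. Grouping policies by their occupation measures is an idea of Post and Ye [20].

Section II fixes the model. Section III states the tabular results, and Section IV treats linear quadratic regulation. The proofs are in the Appendix.

## II. PRELIMINARIES

### A. Q-learning with batches

The state space $\mathcal X$ has $N\ge2$ elements. Each state has a nonempty set of admissible actions within a finite set $\mathcal U$, so there are at most $n=N|\mathcal U|$ state-action pairs. Rewards lie in $[0,1]$, and $\gamma\in[1/2,1)$. We write $\|\cdot\|$ for the supremum norm and its operator norm. The letters $C,c$ denote positive absolute constants.

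The kernel $P$ is a matrix with one row per state-action pair. Let $\mathcal MQ(x)=\max_uQ(x,u)$ and $\mathcal TQ=R+\gamma P\mathcal MQ$, with fixed point $Q^\star$. For a deterministic policy $\pi$, put
$$\Pi_\pi Q(x)=Q(x,\pi(x)),\qquad P_\pi=\Pi_\pi P,\qquad A_\pi=I-\gamma P\Pi_\pi .$$
Its values are $Q^\pi=A_\pi^{-1}R$ and $V^\pi=\Pi_\pi Q^\pi$.

In round $k$ we draw $B$ fresh independent next states for every pair. They give an empirical kernel $\hat P_k$ and the operator $\mathcal T_kQ=R+\gamma\hat P_k\mathcal MQ$. The model of [1] is $B=1$, and $B=\infty$ means $\mathcal T_k=\mathcal T$.

### B. AQL and linear methods

With $F_k(Q)=\mathcal T_kQ-Q$ and $Q_{-1}=Q_0$, the AQL scheme of [1] is
$$Q_{k+1}=Q_k+(b_k+c_k)(Q_k-Q_{k-1})+a_k\big[(1+b_k)F_k(Q_k)-b_kF_k(Q_{k-1})\big].\tag{1}$$

Our lower bounds cover a larger family. In a *linear method*, $Q_{k+1}$ is any linear combination of $Q_0$ and the vectors $\mathcal T_jQ_i$ with $0\le i\le j\le k$. The coefficients may depend on $\gamma$, on the number of rounds and on the class of problems, but not on the individual problem or the samples. The initial point may be random. It is bounded and independent of the transition probabilities, rewards and samples.

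This family includes AQL, Speedy Q-learning, anchoring, iterate averaging and the scheme of [5].

**Assumption 1.** The kernel belongs to a nonempty class $\mathcal C$. If $P\in\mathcal C$, then every $P_\pi$, viewed as a kernel with one action per state, belongs to $\mathcal C$.

The worst-case error of a method is
$$\mathcal E_T=\sup_{P\in\mathcal C,\ R}\ \mathbb E\|Q_T-Q^\star\| .$$

## III. OPTIMAL ACCELERATION OF Q-LEARNING

### A. Policy iteration inside AQL

Our schedules consist of *phases* with a large parameter $\mu\ge1$ and a small parameter $\theta>0$. A phase starts from two equal iterates $Z$ and has $K+2$ rounds. Restart the index at the beginning of each phase and put $d_k=\mu(Q_k-Q_{k-1})$.

The last two rounds always use the gains $(a_k,b_k,c_k)=(0,0,(1-\theta)\mu)$ and $(0,0,0)$. The next phase therefore starts from two copies of
$$Z^+=Q_K+(1-\theta)d_K.\tag{2}$$

The *$\pi$-frozen* phase is the same recursion with $\mathcal M$ replaced by $\Pi_\pi$. For given samples it defines an affine map $Z^+=\Psi_\pi(Z)$. Call the phase *$(\eta,\Gamma)$-accurate* if, for every $\pi$:

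- (a) the linear part of $\Psi_\pi$ is within $\theta/2$ of $\theta I$;
- (b) $\|\Psi_\pi(Z)-Q^\pi\|\le2\theta\|Z-Q^\pi\|+\eta$ for all $Z$;
- (c) if $\|Z\|\le2H$, the frozen iterates $Q_0,\dots,Q_K$ lie within $\Gamma/\mu$ of $Z$.

By (c), the greedy policy stays fixed during a phase unless two actions are nearly tied. By (b), the phase is then a step of approximate policy iteration. Property (a) preserves a little of the initial randomness, which makes near-ties unlikely.

For $\epsilon\in(0,1]$, let
$$J'=(1+\log_2NH)^N\big(1+\log_{4/3}(4N^2H^2/\epsilon)\big).$$

**Lemma 1.** Suppose $\sigma:=32N^2H^2\theta\le1/2$ and $\eta\le2\theta\epsilon$. Put $L_0=\lceil\log(2NH/\epsilon)/\log(1/\sigma)\rceil$. Fix the samples, and run
$$L\ge1+L_0+\min\{|\mathcal U|^N,\ L_0+J'\}$$
phases that are all $(\eta,\Gamma)$-accurate, from a point with independent entries uniform on $[0,1]$. Except with probability at most
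$$n^3\,\Gamma\,(2|\mathcal U|^N/\theta)^L/\mu,\tag{3}$$
the output is within $\epsilon$ of $Q^\star$ and all iterates have norm at most $2H+\Gamma/\mu$.

### B. The optimal linear rate

Let $\Omega$ be the closure of the set of eigenvalues of the matrices $P_\pi$, over all $P\in\mathcal C$ and all $\pi$. Define
$$\rho=\inf_{K\ge1}\ \inf_p\ \max_{\lambda\in\Omega}|p(1-\gamma\lambda)|^{1/K},$$
where $p$ ranges over real polynomials of degree at most $K$ with $p(0)=1$. The choice $p(z)=1-z$ shows that $\rho\le\gamma$.

**Theorem 1.** Under Assumption 1, every linear method with any batch size has $\mathcal E_T\ge\rho^T/4$. With the exact operator and uniform random initialization,
$$\lim_{T\to\infty}\Big(\inf_{\text{AQL schedules}}\mathcal E_T\Big)^{1/T}=\rho .$$

Thus two stored iterates achieve, for control, the rate that unlimited memory achieves for evaluation. If $\Omega$ has positive capacity, then $\rho=e^{-g(1/\gamma)}$, where $g$ is the Green's function of its exterior [10]. For the class of all $N$-state kernels, $\Omega$ is the Karpelevich region [12]. We do not use these two facts.

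### C. Dependence on the horizon

Theorem 1 keeps $\gamma$ fixed and does not control the batch size or the gains. We now give bounds that are uniform in $\gamma$.

**Assumption 2.** $\mathcal G$ is a directed graph on $\mathcal X$ with at least one edge between distinct states. The class $\mathcal C$ consists of all kernels whose transitions are self-loops or edges of $\mathcal G$. Let $\ell$ be the length of the longest simple cycle of $\mathcal G$, or $2$ if that is larger. Put $\alpha=\ell/(\ell+2)$ and $\beta=1/\alpha$.

**Theorem 2.** Under Assumption 2, every linear method with any batch size satisfies
$$\mathcal E_T\ge\frac H{16}\exp\big(-2T(\ell/H)^{\alpha}\big).$$

The matching schedule uses the van der Corput sequence. For $j=\sum_ij_i2^i$ in binary, let
$$v_j=\sum_ij_i2^{-i-1},\qquad t_j=2\,\mathrm{dist}(v_j,\mathbb Z).$$
Put $h=1/(2H)$ and define steps $s_0,s_1,\dots\in(0,2H]$ as follows.

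- If $\ell=2$, let $s_k=1/(1-\gamma\cos\pi t_{k+1})$.
- If $\ell\ge3$, list for $j=1,2,\dots$ one *long* step $1/(t_j^\beta+h)$, followed by $2\ell^3$ *short* steps $1/(2\ell+h)$.

> **Algorithm 1: Phased AQL**
>
> Draw the entries of $Q_0$ independently and uniformly from $[0,1]$. Repeat $L$ times:
>
> 1. For $k=0,\dots,K-1$, apply (1) with $\ a_k=\dfrac{s_k}{\mu+1},\quad b_k=\mu,\quad c_k=-\dfrac{\mu^2}{\mu+1}$.
> 2. Apply (1) with the gains $(0,0,(1-\theta)\mu)$, and then with $(0,0,0)$.

Setting $s_k=1$ and $\mu=k$ in step 1 gives, to leading order in $k$, the gains analyzed in [1].

Sampling errors can enter in any round, so we need a bound on every consecutive run of steps.

**Lemma 2.** Under Assumption 2, for every $\pi$ and every interval $\mathcal I\subseteq\{0,\dots,K-1\}$,
$$\Big\|\prod_{k\in\mathcal I}(I-s_kA_\pi)\Big\|\le(KH)^{CN}\exp\Big(-\frac{c|\mathcal I|}{\ell^3H^\alpha}\Big).$$

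**Theorem 3.** Let Assumption 2 hold, let $\epsilon,\delta\in(0,1)$, and put $J=\min\{|\mathcal U|^N,J'\}$. There are parameters $K,L,\theta,\mu,B$, depending only on $N,|\mathcal U|,\ell,\gamma,\epsilon,\delta$, for which Algorithm 1 uses
$$T\le CN\ell^3H^{\alpha}\big(J\log(NH)+\log(1/\epsilon)\big)$$
rounds, with batch size
$$B\le(NH)^{CN}\epsilon^{-2}\log(nT/\delta).$$
For every MDP in the class, with probability at least $1-\delta$, we have $\|Q_T-Q^\star\|\le\epsilon$ and all iterates have norm at most $3H$.

One can take $\mu\le(H/\epsilon)^{C'}/\delta$, with $C'$ depending only on $N$ and $|\mathcal U|$. The number of rounds does not depend on $\delta$, and the choice $\delta=\epsilon(CH)^{-T-1}$ gives $\mathcal E_T\le2\epsilon$.

**Corollary 1.** Fix $\mathcal G$ and $\mathcal U$, and leave the batch size free. For $H\ge2$ and $\epsilon\le1/16$, the least number of rounds in which a linear method achieves $\mathcal E_T\le\epsilon$ is
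$$\Theta\big(H^{\ell/(\ell+2)}\log(H/\epsilon)\big),$$
and AQL attains this order.

This follows from Theorems 2 and 3. The exponent is $1/2$ for birth-death control problems, $8/9$ on a $4\times4$ nearest-neighbor grid, and $N/(N+2)$ for unrestricted $N$-state problems. Since $J\le J'$, allowing arbitrarily many actions costs only logarithmic factors in the number of rounds.

The gain disappears quickly as the state space grows. With $N=\ell=\lceil\log H\rceil\ge2$, Theorem 2 already requires $\Omega(H/\log H)$ rounds to reach error $H/32$.

## IV. PARAMETRIC AQL FOR LINEAR QUADRATIC REGULATION

AQL is also applied to linear quadratic regulators in [1], using sampled gradient steps. We consider the idealized version with exact Bellman updates. Take the damped oscillator $x^+=\mathsf Ax+\mathsf Bu$, where $\mathsf A$ is $\sqrt\gamma$ times the rotation by $\phi$ and $\mathsf B=(0,\varsigma)^\top$. The stage cost in $(x,u)$ has matrix $\mathsf C=\mathrm{diag}(3,1,1)$.

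On the matrix $\Theta$ of a quadratic Q-function, the Bellman operator is
$$\mathcal T\Theta=\mathsf C+[\mathsf A\ \mathsf B]^\top\big(\Theta_{xx}-\Theta_{xu}\Theta_{uu}^{-1}\Theta_{ux}\big)[\mathsf A\ \mathsf B].$$
Let $\Theta^\star$ be the optimal matrix. Let $\Theta_T$ and $\Theta_T^{\rm VI}$ be the iterates of (1) and of value iteration, both started from $\mathsf C$.

**Proposition 1.** For every $\gamma$, every $T$ and every predetermined AQL schedule, there is a controllable system of this form for which the iterates are well defined and, in spectral norm,
$$\|\Theta_T-\Theta^\star\|_2\ge\tfrac16\|\Theta^{\rm VI}_T-\Theta^\star\|_2 .$$

The eigenvalues of a finite chain approach $1$ within a sector, and Theorem 3 exploits this. For the oscillator they fill a circle.

## V. CONCLUSION

For predetermined schedules on fixed finite state and action sets, we found the optimal linear rate of AQL with the exact operator. For classes defined by a transition graph, we also found the optimal number of rounds up to a constant. Longer memory improves neither.

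These results concern rounds. They do not improve the $1/\sqrt T$ sampling term for $B=1$, and we do not claim that the total number of samples is optimal. The constants and gains are far too large for practical use. Methods that adapt their coefficients, or are tuned to one MDP, lie outside the lower bounds. It remains open whether bounded gains can attain the same exponent for control, and whether the exponential dependence on $N$ can be removed.

## APPENDIX

**Kellogg–Stephens theorem [13].** Suppose that every simple cycle in the graph of a stochastic matrix has length at most $\ell$. If $\ell=2$, all eigenvalues are real. If $\ell\ge3$, every eigenvalue satisfies
$$\operatorname{Re}\lambda+|\operatorname{Im}\lambda|\tan(\pi/\ell)\le1 .$$

### Proof of Lemma 1

*Step 1: with high probability, every phase is frozen.* By (b), each $\Psi_\pi$ preserves the ball $\|Z\|\le2H$.

Suppose that at every state the entries of $Z$ differ pairwise by more than $2\Gamma/\mu$, and let $\pi$ be greedy for $Z$. By (c), $\pi$ is greedy for each frozen iterate. Induction on $k$ shows that the true phase equals the $\pi$-frozen phase.

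Fix $i<L$ and policies $\pi_0,\dots,\pi_{i-1}$. Composing the corresponding frozen phases gives an affine function of the initial point. By (a), multiplying a row vector by the linear part of a phase retains at least a fraction $\theta/2$ of its $\ell_1$ norm.

The difference of two entries of the composition therefore has a coefficient of magnitude at least $2(\theta/2)^i/n$ on some initial coordinate. So it lies in $[-2\Gamma/\mu,2\Gamma/\mu]$ with probability at most $2n\Gamma(2/\theta)^i/\mu$. Summing over at most $n^2/2$ pairs of entries, at most $|\mathcal U|^{Ni}$ policy sequences, and $i<L$ gives (3).

Outside this event the phase endpoints satisfy $Z_{i+1}=\Psi_{\pi_i}(Z_i)$, with $\pi_i$ greedy for $Z_i$. The norm bound follows from (c).

*Step 2: a decreasing potential.* Define
$$G(\pi)=\sum_x(V^\star-V^\pi)(x),\qquad f_\pi=\mathbf 1^\top(I-\gamma P_\pi)^{-1}.$$
The entries of $f_\pi$ are at least $1$ and sum to $NH$. Put $\kappa=4N^2H^2$ and
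$$G_i=G(\pi_i),\quad \eta_i=\|Z_{i+1}-Q^{\pi_i}\|,\quad r_i=\mathcal MQ^{\pi_i}-V^{\pi_i}\ge0,\quad W_i=\max\{G_i,\kappa\eta_i\}.$$
We have the identity $G(\pi)-G(\pi')=f_{\pi'}(\Pi_{\pi'}Q^\pi-V^\pi)$. Since $\pi_{i+1}$ is greedy for $Z_{i+1}$, it gives
$$G_i-G(\pi')\le f_{\pi'}r_i\ \text{ for all }\pi',\qquad G_i-G_{i+1}\ge f_{\pi_{i+1}}r_i-2NH\eta_i.\tag{4}$$
Taking $\pi'$ optimal shows that $G_i\le NH\|r_i\|\le NHf_{\pi_{i+1}}r_i$. Hence
$$G_{i+1}\le\Big(1-\frac1{NH}\Big)G_i+2NH\eta_i\le\Big(1-\frac1{2NH}\Big)W_i.\tag{5}$$
Entrywise, $0\le Q^\star-Q^\pi\le G(\pi)$. Thus $\|Z_{i+1}-Q^{\pi_{i+1}}\|\le\eta_i+\max\{G_i,G_{i+1}\}\le2W_i$, and (b) gives
$$\kappa\eta_{i+1}\le4\kappa\theta W_i+\kappa\eta\le\sigma\max\{W_i,\epsilon/2\}.\tag{6}$$
Also $W_0\le NH$ and $\|Z_L-Q^\star\|\le2W_{L-1}$. It remains to show that $W_{L-1}\le\epsilon/2$.

*Step 3: counting phases.* Suppose that $W_{L-1}>\epsilon/2$. By (5) and (6), all the $W_i$ exceed $\epsilon/2$ and decrease strictly.

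Call the step $i\to i+1$ *fast* if $W_{i+1}\le\sigma W_i$, and *slow* otherwise. There are at most $L_0-1$ fast steps. In a slow step, (6) forces $W_{i+1}=G_{i+1}$. These values are distinct, so there are at most $|\mathcal U|^N$ slow steps.

We also bound the slow steps in a second way. At most $L_0$ of them do not immediately follow a slow step. For each of the others, $W_i=G_i$ and $W_{i+1}=G_{i+1}$.

Define the *type* of $\pi$ as the vector $\lfloor\log_2f_\pi\rfloor$. There are at most $(1+\log_2NH)^N$ types. Let $g$ be the least value of $G$ in the type of $\pi_{i+1}$. Since $2NH\eta_i\le G_i/(2NH)\le f_{\pi_{i+1}}r_i/2$, the inequalities (4) give
$$G_i-G_{i+1}\ge\tfrac12f_{\pi_{i+1}}r_i\ge\tfrac14(G_i-g).$$
So the step multiplies $W-g$ by at most $3/4$. Before the step, (5) gives $W_i-g\ge W_i-W_{i+1}\ge\epsilon/(4NH)$. Since $W$ decreases from at most $NH$, each type accounts for at most $1+\log_{4/3}(4N^2H^2/\epsilon)$ such steps.

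There are therefore at most $\min\{|\mathcal U|^N,L_0+J'\}$ slow steps. The total number of steps is less than $L-1$, a contradiction. ∎

### Proof of Theorem 1

We first isolate an argument that is also used for Theorem 2.

**Lemma 3.** For every linear method and every $T$, there is a real polynomial $p$ of degree at most $T$, with $p(0)=1$, such that
$$\mathcal E_T\ge\frac12\max_{\lambda\in\Omega}\Big|\frac{p(1-\gamma\lambda)}{1-\gamma\lambda}\Big|.$$

*Proof.* Take a one-action kernel $P\in\mathcal C$ and put $A=I-\gamma P$. For a sign vector $v$, consider the rewards $R^\pm=(\mathbf 1\pm v)/2$. Let $Y_k$ be the difference of the expected iterates for these two rewards.

For $i\le j$, the matrix $\hat P_j$ is independent of $Q_i$. Hence $Y_0=0$, and $Y_{k+1}$ is a fixed linear combination of the vectors $v+\gamma PY_i$ with $i\le k$. It follows that $Y_T=q(A)v$, where $q$ has degree less than $T$ and depends on neither $P$ nor $v$.

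The two fixed points differ by $A^{-1}v$. With $p(z)=1-zq(z)$, we obtain $2\mathcal E_T\ge\|p(A)A^{-1}v\|$. Choose $v$ to attain the operator norm, which is at least the spectral radius. Assumption 1 and continuity finish the proof. ∎

Since $|1-\gamma\lambda|\le2$, Lemma 3 gives $\mathcal E_T\ge\rho^T/4$.

For the upper bound, fix $\rho'\in(\rho,1)$. Choose $K_0$ and a polynomial $p_0$ of degree at most $K_0$, with $p_0(0)=1$, such that $|p_0|\le r$ on $1-\gamma\Omega$ for some $0<r<(\rho')^{K_0}$. Put
$$p(z)=(1-z)p_0(z)^j,\qquad K=jK_0+1,\qquad\theta=(\rho')^K.$$
Then $p(A_\pi)=\gamma P\,p_0(I-\gamma P_\pi)^j\,\Pi_\pi$. The $N\times N$ matrices $p_0(I-\gamma P_\pi)$ are uniformly bounded and have spectral radius at most $r$. Schur triangularization gives $\|p(A_\pi)\|=O(j^Nr^j)$ uniformly over the class. For large $j$, this is at most $\theta/8$, and also $\sigma\le1/2$.

Write $p(z)=1-z\sum_{k<K}q_k(-z)^{K-1-k}$. After a small perturbation, all $q_k$ are nonzero and $\|p(A_\pi)\|\le\theta/4$. In the first $K$ rounds of each phase, use
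$$a_k=q_k/\mu,\qquad b_k=\mu/q_k,\qquad c_k=-b_k .$$
With $F(Q)=\mathcal TQ-Q$, the recursion (1) becomes
$$d_{k+1}=q_kF(Q_k)+\mu\big(F(Q_k)-F(Q_{k-1})\big).\tag{7}$$
In the frozen phase, put $e_k=Q_k-Q^\pi$. Then
$$d_0=0,\qquad d_{k+1}=-q_kA_\pi e_k-A_\pi d_k,\qquad e_{k+1}=e_k+d_{k+1}/\mu .$$
As $\mu\to\infty$ this is Horner's rule. Uniformly over the class, $e_k=(I+O(1/\mu))e_0$, and (2) gives
$$Z^+-Q^\pi=\big[\theta I+(1-\theta)p(A_\pi)+O(1/\mu)\big]e_0 .$$
For large $\mu$ the phase is therefore $(0,\Gamma)$-accurate, with $\Gamma$ independent of $\mu$.

Given a large $T$, run $L=\lfloor T/(K+2)\rfloor$ phases and fill the remaining rounds with zero gains. Apply Lemma 1 with $\epsilon=2NH\sigma^{L-1-|\mathcal U|^N}$.

Since $F$ is $2$-Lipschitz, (7) gives $\|d_{k+1}\|\le|q_k|(1+2\|Q_k\|)+2\|d_k\|$ whether or not the phase is frozen. So $Q_T$ is bounded independently of $\mu$. The probability (3) tends to zero as $\mu\to\infty$, and hence $\mathcal E_T\le2\epsilon$ for large $\mu$.

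The upper limit in the theorem is thus at most $\big(32N^2H^2(\rho')^K\big)^{1/(K+2)}$. Let $j\to\infty$ and then $\rho'\downarrow\rho$. ∎

### Proof of Theorem 2

Let $\tau\in[0,1]$. If $\ell\ge3$, take a longest cycle and let each of its states advance with probability $\tau$ and otherwise stay. Make all other states absorbing. This chain has the eigenvalues
$$1+\tau(e^{\pm2\pi i/\ell}-1)=1+\tau\nu e^{\pm i\pi\beta/2},\qquad\nu=2\sin(\pi/\ell).\tag{8}$$
If $\ell=2$, use a single edge in the same way. The eigenvalue $1-\tau$ equals the right side of (8) with $\nu=1$. In both cases $\nu\ge2/\ell$.

For $\operatorname{Re}\zeta\ge0$, define
$$z(\zeta)=1-\gamma-\gamma\nu\,\frac{\zeta^\beta}{1-\zeta^2}.$$
For real $y$ we have $z(iy)=1-\gamma\lambda$, where $\lambda$ is an eigenvalue (8) with $\tau=|y|^\beta/(1+y^2)\le1$.

Let $\zeta_0\in(0,1)$ be the zero of $z$. It satisfies
$$\frac{\zeta_0^\beta}{1-\zeta_0^2}=\frac{1-\gamma}{\gamma\nu}\le\frac\ell H.\tag{9}$$
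The equality in (9) gives
$$|z(iy)|\le\frac{1+|y/\zeta_0|^\beta}{H}\le\frac2H\Big(1+\frac{y^2}{\zeta_0^2}\Big).$$

With $p$ from Lemma 3, consider
$$\Phi(\zeta)=p(z(\zeta))\Big(\frac{1-\zeta}{1+\zeta}\Big)^T\frac{\zeta_0^2}{(\zeta+\zeta_0)^2}.$$
The pole at $\zeta=1$ cancels. So $\Phi$ is holomorphic in the right half-plane and continuous on its closure, and it vanishes at infinity. On the imaginary axis, Lemma 3 gives
$$|\Phi(iy)|\le\frac2H\Big|\frac{p(z(iy))}{z(iy)}\Big|\le\frac{4\mathcal E_T}H .$$
The maximum principle at $\zeta_0$ yields
$$\mathcal E_T\ge\frac H{16}\Big(\frac{1-\zeta_0}{1+\zeta_0}\Big)^T.$$
Finally, (9) and $\alpha\ge1/2$ give
$$\log\frac{1+\zeta_0}{1-\zeta_0}\le\frac{2\zeta_0}{\sqrt{1-\zeta_0^2}}\le2(\ell/H)^\alpha .\qquad∎$$

### Proof of Lemma 2

A *dyadic block* is a set of integers $[i2^s,(i+1)2^s)$. On such a block, the points $v_j$ form a translate of the grid $2^{-s}\mathbb Z$ modulo one. Every integer interval splits into a run of blocks of strictly increasing sizes, followed by a run of strictly decreasing sizes.

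**Lemma 4.** Let $f\in C^2(0,1]$ satisfy $|tf'(t)|\le S$ and $|t^2f''(t)|\le S$. For every integer interval $\mathcal J\subseteq[1,K]$,
$$\Big|\sum_{j\in\mathcal J}f(t_j)-|\mathcal J|\int_0^1f\Big|\le CS\log(2K).$$

*Proof.* For $0<y\le1$, put $E(y)=\sum_{j\in\mathcal J}(y-t_j)_+-|\mathcal J|y^2/2$. We claim that $|E(y)|\le12y$.

The periodic function $v\mapsto(y-2\,\mathrm{dist}(v,\mathbb Z))_+$ has mean $y^2/2$, and its derivative has total variation $8$. Its $k$th Fourier coefficient is therefore at most $2/(\pi k)^2$ in modulus. A block of size $2^s$ thus contributes at most $2^{-s}$ to $|E(y)|$. Blocks of size at least $1/y$ contribute at most $4y$ in total.

The other blocks form at most two intervals, each shorter than $2/y$. Choose $2^r\in(1/y,2/y]$. If $t_j<y$, then $j\equiv0$ or $-1\pmod{2^r}$. The two intervals contain at most eight such indices, so their contribution lies in $[-2y,8y]$. This proves the claim.

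Since $t_j\ge1/K$, we also have $|E(y)|\le Ky^2/2$ for $y\le1/K$. By Taylor's formula at $1$, the difference to be bounded equals
$$-f'(1)E(1)+\int_0^1f''(y)E(y)\,dy .$$
The two bounds on $E$ finish the proof. ∎

Write $p_{\mathcal I}(z)=\prod_{k\in\mathcal I}(1-s_kz)$. We first bound this polynomial and its derivatives on a convex set $\mathcal S$ that contains $1$ and the spectrum of $I-\gamma P_\pi$.

*Case $\ell\ge3$.* Let
$$\Sigma=\{w:\ |w|\le2,\ |\arg w|\le\pi/2-\pi/\ell\},$$
including $w=0$, and let $\mathcal S=\{1-\gamma\lambda:\ |\lambda|\le1,\ 1-\lambda\in\Sigma\}$. By the Kellogg–Stephens theorem, $\mathcal S$ has the required properties. The half-angle of $\Sigma$ is at least $\pi/6$. So every disk of radius $h/2$ centered in $\mathcal S$ lies in $h+\Sigma$.

Take $z=h+w$ with $w\in\partial\Sigma$. The $j$th long step contributes $f(t_j)$ to $\log|p_{\mathcal I}(z)|$, where
$$f(t)=\log|t^\beta-w|-\log(t^\beta+h).$$
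For $t\le1$ we have $|t^\beta-w|\ge t^\beta/2$. Hence Lemma 4 applies with an absolute constant $S$.

We next show that
$$\int_0^1\log|1-w/t^\beta|\,dt\le\ell|w|.\tag{10}$$
On the arc $|w|=2$, the left side is at most $\log3+\beta\le3$, which suffices.

On the two rays we integrate over $(0,\infty)$ and subtract the tail. By scaling and analytic continuation, $\int_0^\infty\log(1-w/t^\beta)\,dt$ is a real multiple of $(-w)^\alpha$. This number is purely imaginary, because $|\arg(-w)|=\pi\beta/2$. On the rays, $|t^\beta-w|\ge t^\beta/2$ holds for all $t>0$. The left side of (10) therefore equals
$$\int_1^\infty\log\Big|1+\frac{w}{t^\beta-w}\Big|\,dt\le\int_1^\infty\frac{2|w|}{t^\beta}\,dt=\ell|w| .$$
This proves (10). Since $\log(1+h/t^\beta)\ge\log2$ for $t\le h^\alpha$, we obtain
$$\int_0^1f\le\ell|w|-h^\alpha\log2 .$$

On $\Sigma$ we have $\operatorname{Re}w\ge2|w|/\ell$. The factor of a short step thus has modulus at most
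$$|1-w/(2\ell)|\le(1-|w|/\ell^2)^{1/2}\le e^{-|w|/(2\ell^2)}.$$
If $\mathcal I$ contains $i$ long steps, it contains at least $2\ell^3(i-1)$ short ones. Also $i\ge|\mathcal I|/(2\ell^3+1)-1$. Combining these bounds,
$$\log|p_{\mathcal I}(h+w)|\le2\ell+C\log(2K)-ih^\alpha\log2 .$$
By the maximum principle this holds throughout $\Sigma$. By Cauchy's estimate, $|p_{\mathcal I}^{(j)}|/j!$ on $\mathcal S$ is at most $(4H)^j$ times the resulting bound on $|p_{\mathcal I}|$.

*Case $\ell=2$.* The eigenvalues are real, and we take $\mathcal S=[1-\gamma,1+\gamma]$. For $z=1-\gamma\cos\phi$, the factor with index $j=k+1$ has modulus
$$\frac{\gamma}{2}\cdot\frac{|1-e^{i(2\pi v_j+\phi)}|\,|1-e^{i(2\pi v_j-\phi)}|}{1-\gamma\cos\pi t_j}.$$
Over a dyadic block, the product of each of the two moduli in the numerator is at most $2$. There are at most $2\log_2(2K)$ blocks.

Since $1-\gamma\cos\pi t\ge2\gamma t^2$, Lemma 4 applies to $\log(1-\gamma\cos\pi t)$ with an absolute constant $S$. The integral of this function is $\log\big((1+\sqrt{1-\gamma^2})/2\big)$. Hence, on $\mathcal S$,
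$$|p_{\mathcal I}|\le(2K)^C\Big(\frac\gamma{1+\sqrt{1-\gamma^2}}\Big)^{|\mathcal I|}\le(2K)^C(1+H^{-1/2})^{-|\mathcal I|}.$$
By Markov's inequality for polynomials, each derivative costs a factor of at most $2K^2$.

*Passing to matrices.* Let $z_0=1$, and let $z_1,\dots,z_N$ be the eigenvalues of $I-\gamma P_\pi$. The Cayley–Hamilton theorem gives
$$\prod_{i=0}^N(A_\pi-z_iI)=-\gamma P\prod_{i=1}^N(I-\gamma P_\pi-z_iI)\,\Pi_\pi=0 .$$
Newton's interpolation formula therefore yields
$$p_{\mathcal I}(A_\pi)=\sum_{j=0}^Np_{\mathcal I}[z_0,\dots,z_j]\prod_{i<j}(A_\pi-z_iI).$$
Each matrix factor has norm at most $2$. By the Hermite–Genocchi formula, the $j$th divided difference is at most $\max_{\mathcal S}|p_{\mathcal I}^{(j)}|/j!$. The scalar bounds and $\ell\le N$ now prove the lemma. ∎

### Proof of Theorem 3

*Parameters.* Take $\theta=(NH)^{-6}$, so that $\sigma\le1/(2NH)$. Put
$$L=1+2L_0+\lceil J\rceil,\qquad K=\lceil C_1N\ell^3H^\alpha\log(NH)\rceil,$$
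with a large absolute constant $C_1$. Then $T=L(K+2)$ satisfies the stated bound.

By Lemma 2, the product of all $K$ factors has norm at most $\theta/8$. Every consecutive subproduct has norm at most $\Lambda=(NH)^{CN}$. Set
$$\tau=\frac{\theta\epsilon}{16\Lambda H},\qquad\xi=\frac{\tau}{2HK\Lambda},\qquad\Gamma=10K\Lambda H,\qquad\mu=\frac{2n^3\Gamma(2|\mathcal U|^N/\theta)^L}{\delta\epsilon}.$$
We have $L_0\le3+\log(1/\epsilon)/\log(NH)$ and $J\le|\mathcal U|^N$. This gives the stated bound on $\mu$.

By Hoeffding's inequality and a union bound over sign vectors, a row of $\hat P_k-P$ has $\ell_1$ norm above $\xi$ with probability at most $2^Ne^{-B\xi^2/2}$. Take
$$B=\lceil2\xi^{-2}(N+\log(2nT/\delta))\rceil ,$$
which satisfies the stated bound. With probability at least $1-\delta/2$, we then have $\|\hat P_k-P\|\le\xi$ in every round. Fix such samples.

*Accuracy of a phase.* Put $D_k=Q_k+d_k=(1+\mu)Q_k-\mu Q_{k-1}$. The gains of Algorithm 1 turn (1) into
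$$D_{k+1}=D_k+s_k\big[(1+\mu)F_k(Q_k)-\mu F_k(Q_{k-1})\big],\qquad Q_{k+1}=\frac{\mu Q_k+D_{k+1}}{\mu+1}.\tag{11}$$
Both evaluations use the same batch. In the frozen phase $F_k$ is affine, so the bracket equals $F_k(D_k)$, and the large gain does not amplify the sampling error. With $e_k=D_k-Q^\pi$,
$$e_{k+1}=(I-s_kA_\pi)e_k+s_k\gamma(\hat P_k-P)\Pi_\pi(e_k+Q^\pi).$$
Unrolling this recursion gives $\max_k\|e_k\|\le\Lambda\|e_0\|+\tau(\max_k\|e_k\|+H)$. Therefore
$$\max_k\|e_k\|\le2\Lambda\|e_0\|+H,\qquad\|e_K\|\le\frac\theta8\|e_0\|+\tau(2\Lambda\|e_0\|+2H)\le\frac\theta4\|e_0\|+\frac{\theta\epsilon}8 .$$
By (11), $Q_k$ is a convex combination of $Z,D_1,\dots,D_k$, with total weight at most $K/\mu$ on the $D_j$. Hence
$$\|Q_k-Z\|\le\frac K\mu\big(3\Lambda\|e_0\|+H\big).$$
This gives (c). Equation (2) reads $Z^+=\theta Q_K+(1-\theta)D_K$. Since $\mu\ge2\Gamma/\epsilon$, the last two displays give (b) with $\eta=2\theta\epsilon$.

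The linear parts satisfy the same recursions without the term $Q^\pi$. So the linear part of $D_K$ has norm at most $\theta/4$, and that of $Q_K$ is within $3K\Lambda/\mu\le1/4$ of $I$. This gives (a).

Lemma 1 now applies, and the probability (3) is at most $\delta/2$. Since $\Gamma/\mu\le1$, all iterates have norm at most $3H$ on the event of success.

*Expected error.* For arbitrary samples and greedy policies, (1) gives, in step 1 of the algorithm,
$$\|d_{k+1}\|\le\|d_k\|+s_k\big(1+2\|Q_k\|+2\|d_k\|\big),\qquad\|Q_{k+1}\|\le\|Q_k\|+\|d_{k+1}\| .$$
Together with (2), this shows that $\|Q_T-Q^\star\|\le(CH)^{T+1}$ always, whatever the values of $\mu$ and $B$. The stated choice of $\delta$ gives $\mathcal E_T\le2\epsilon$. ∎

### Proof of Proposition 1

First take $\varsigma=0$. All iterates have $\Theta_{uu}=1$ and $\Theta_{xu}=0$. Put $\mathcal LX=\mathsf A^\top X\mathsf A$. The error in the $xx$ block is
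$$p(I-\mathcal L)\,\mathcal L(I-\mathcal L)^{-1}\mathrm{diag}(3,1),$$
where $p$ has degree at most $T$, satisfies $p(0)=1$, and does not depend on $\phi$. For value iteration $p(z)=(1-z)^T$, so its error is at most $3\gamma^{T+1}H$.

Identify the traceless symmetric $2\times2$ matrices with $\mathbb C$, so that the spectral norm is the modulus. There $\mathcal L$ is multiplication by $\gamma\omega$, and $\omega$ runs over the unit circle as $\phi$ varies. The traceless part of $\mathrm{diag}(3,1)$ has norm one. A symmetric $2\times2$ matrix has norm at least that of its traceless part. So the AQL error is at least $\gamma|p(1-\gamma\omega)|/|1-\gamma\omega|$.

Apply the maximum principle on $|\omega|\ge1$, including infinity, to
$$\omega^{1-T}\,p(1-\gamma\omega)/(\omega-\gamma).$$
On the unit circle $|\omega-\gamma|=|1-\gamma\omega|$, and the value at $\omega=1/\gamma$ is $\gamma^T/(1-\gamma^2)$. For some $\phi$, the AQL error is therefore at least $\gamma^{T+1}/(1-\gamma^2)>\gamma^{T+1}H/2$. This proves the claimed inequality, strictly, at $\varsigma=0$.

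Near such a point, the finitely many iterates are well defined and continuous in $(\phi,\varsigma)$. The matrix $\Theta^\star$ is also continuous there. Indeed, the optimal cost lies between the finite-horizon optimal costs and the cost of zero input, and at $\varsigma=0$ the former converge to the latter. A small perturbation with $\varsigma\ne0$ and $\sin\phi\ne0$ makes the system controllable and preserves the inequality. ∎
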